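# SUPERFLUOUS FACTORS, ITERATION, AND THE IMPUTATION OF A MISSING BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether it is safe to use too many factors when imputing a missing block of a panel. For strong factors and Gaussian errors, it is shown that least squares, which is the target of the EM algorithm, has a phase transition. If the missing block is smaller than the balanced block, least squares converges at the usual rate, and the cost of each superfluous factor is obtained exactly. If it is larger, one superfluous factor makes every local minimizer inconsistent, and the imputation error has an explicit limit distribution with no mean. In contrast, the tall-wide estimator of Bai and Ng is unaffected to first order on both sides of the threshold. It remains consistent under re-estimation as long as the number of iterations is small relative to the dimensions of the panel.

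## 1 Introduction

The number of factors in a panel is rarely known, and the usual advice is to err on the high side. For complete data the advice is well founded, since a superfluous principal component adds noise without changing the convergence rate. This paper asks whether the advice survives when a block of the panel is missing, as it is in the estimation of counterfactuals.

Bai and Ng (2021) impute such a block with a tall-wide (TW) algorithm. It takes factors from the $N_o$ units that are always observed and loadings from the $T_o$ periods in which all units are observed, and it aligns the two on their overlap, the balanced block. Re-estimating from the completed data is one step of the EM algorithm for least squares. In their simulations, the re-estimated and the fully iterated estimates perform almost identically.

We show that the choice between TW and least squares matters greatly once there are too many factors. With $N$ units and $T$ periods, least squares is inconsistent when, in the limit,

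$$\frac{N_o}{N}+\frac{T_o}{T}<1,$$

and it converges at the usual rate when the inequality is reversed. The condition says that the missing block has more cells than the balanced block. The failure occurs although the true factors are strong and least squares is the maximum likelihood estimator. It affects every local minimizer, while the fitted values on the observed cells remain consistent. TW has no such threshold: its imputations with too many factors are asymptotically equivalent to those with the true number.

These findings contrast with existing results on overestimating the number of factors. Moon and Weidner (2015), Barigozzi and Cho (2020), Fan and Liao (2022) and Liao, Tong, Wang and Xiu (2026) establish various forms of robustness for complete panels. Choi, Kwon and Liao (2025) allow missing data and obtain robustness from prespecified weights. To our knowledge, the threshold, the error formulas on its two sides, and the equivalence result for TW are new.

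Section 2 sets out the model. Section 3 analyzes least squares, and Section 4 analyzes TW and its iterates. Section 5 turns to treatment effects, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

The $T\times N$ data matrix is $X=C^0+e$, where $C^0=F^0\Lambda^{0\prime}$ has rank $r$. Let $T_m=T-T_o$ and $N_m=N-N_o$, and partition

$$X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},\qquad F^0=\begin{pmatrix}F^0_o\\F^0_m\end{pmatrix},\qquad \Lambda^0=\begin{pmatrix}\Lambda^0_o\\\Lambda^0_m\end{pmatrix}.$$

The $T_o\times N_o$ block $X_{11}$ is BAL, and the unobserved $T_m\times N_m$ block $X_{22}$ is MISS. The first $N_o$ columns form TALL, and the first $T_o$ rows form WIDE. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\Omega$ for its restriction to the observed cells, and $\|\cdot\|_{op}$ for the operator norm. Let $n=N+T$, $p_N=N_o/N$ and $p_T=T_o/T$. The researcher fits $k=r+q$ factors.

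**Assumption A:**

(a) The integers $r\ge0$ and $q\ge1$ are fixed, and $T_o/n$, $T_m/n$, $N_o/n$, $N_m/n$ have positive limits.

(b) $F^0$ and $\Lambda^0$ are non-random, and $F_o^{0\prime}F^0_o/T_o$, $F_m^{0\prime}F^0_m/T_m$, $\Lambda_o^{0\prime}\Lambda^0_o/N_o$, $\Lambda_m^{0\prime}\Lambda^0_m/N_m$ have positive definite limits.

(c) The $e_{it}$ are independent $N(0,\sigma_e^2)$.

Part (b) is the strong sub-block condition of Bai and Ng (2021), conditional on the factors and loadings. Part (c) is stronger than their conditions on the errors, and it makes least squares the maximum likelihood estimator. Statements about a single cell $(i,t)$ refer to a non-random cell of MISS with $\|F_t^0\|+\|\Lambda_i^0\|$ bounded.

The key parameter and the loss are

$$\rho=\lim\frac{N_oT_o}{N_mT_m},\qquad \mathrm{MSE}(C)=\frac{\|C_{22}-C^0_{22}\|^2}{N_mT_m}.$$

Since $N_oT_o-N_mT_m=NT(p_N+p_T-1)$, we have $\rho<1$ exactly when $\lim(p_N+p_T)<1$.

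**Algorithm TW($k$)** (Bai and Ng, 2021)

1. Compute $k$ principal components $(\tilde F_{\rm tall},\tilde\Lambda_{\rm tall})$ of TALL.
2. Compute $k$ principal components of WIDE, and split their loadings into $\tilde\Lambda_o$ and $\tilde\Lambda_m$.
3. Let $\tilde H=\tilde\Lambda_{\rm tall}'\tilde\Lambda_o(\tilde\Lambda_o'\tilde\Lambda_o)^{-1}$. The imputation $\tilde C_{22}(k)$ is the last $T_m$ rows of $\tilde F_{\rm tall}\tilde H\tilde\Lambda_m'$.

**Algorithm EM($k$)** (Stock and Watson, 2002, started from TW)

1. Set $\check C^{(0)}_{22}=\tilde C_{22}(k)$.
2. Let $\check C^{(j+1)}$ be a best rank $k$ approximation to $X$ with MISS replaced by $\check C^{(j)}_{22}$.

EM is a descent method for $\mathrm{SSR}(F,\Lambda)=\|X-F\Lambda'\|_\Omega^2$, where $F$ and $\Lambda$ have $k$ columns. We call $\hat C=\hat F\hat\Lambda'$ a local or global minimizer when $(\hat F,\hat\Lambda)$ is one.

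For $k=r$, Bai and Ng (2021) show that the leading term of the TW error is

$$\mathcal L=e_{21}\Lambda^0_o(\Lambda_o^{0\prime}\Lambda^0_o)^{-1}\Lambda_m^{0\prime}+F^0_m(F_o^{0\prime}F^0_o)^{-1}F_o^{0\prime}e_{12}.$$

As $\|\mathcal L\|^2=O_p(n)$, the benchmark MSE is $O_p(1/n)$.

## 3 Least Squares with Too Many Factors

Much is now known about imputation when the number of factors is known or consistently estimated. Jin, Miao and Su (2021) study EM when cells are missing at random. Xiong and Pelger (2023) and Su and Wang (2025) allow general patterns. Cahan, Bai and Ng (2023), Choi and Yuan (2023) and Yan and Wainwright (2024) treat block and staggered designs.

It is also recognized that unregularized fits to incomplete data can misbehave. Ilin and Raiko (2010) document overfitting, and Gillis and Glineur (2011) show that the minimum need not be attained. Closest to our calculation, Owen and Perry (2009) find the cost of a superfluous factor for predicting a held-out block, using singular vectors computed from BAL alone. That cost is of order $1/n$ whatever the shape of the block. We will see that least squares uses the same prediction formula with different vectors.

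### 3.1 The Concentrated Objective

For matrices $U$ ($T_o\times k$) and $V$ ($N_o\times k$) with orthonormal columns, let $S=U'X_{11}V$ and

$$\Phi(U,V)=\|S\|^2+\|U'X_{12}\|^2+\|X_{21}V\|^2.$$

When $S$ is invertible, define

$$C(U,V)=\begin{pmatrix}U\\X_{21}VS^{-1}\end{pmatrix}\begin{pmatrix}SV'&U'X_{12}\end{pmatrix},\qquad\text{so that}\qquad C_{22}=X_{21}VS^{-1}U'X_{12}.\tag{1}$$

**Lemma 1.** *Suppose that $X_{12}$ and $X_{21}$ have rank above $k$. Every local minimizer of SSR equals $C(U,V)$ for a local maximizer of $\Phi$ with invertible $S$. If some global maximizer of $\Phi$ has invertible $S$, then global minimizers of SSR exist, and all of them come from global maximizers of $\Phi$.*

The imputation divides by $S$, but the objective need not keep $S$ away from singularity. A superfluous factor may do best by fitting the noise in $X_{12}$ and $X_{21}$ separately and ignoring BAL.

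A heuristic calculation shows when this happens. Take $r=0$, $k=1$ and $\sigma_e=1$, and start from the leading singular vectors of $X_{12}$ and $X_{21}$. Tilting them to obtain $S=s$ gains $s^2$ in BAL and, to second order, loses $s^2/\kappa$ elsewhere, where

$$\kappa=\kappa_1+\kappa_2,\qquad \kappa_1=\lim\frac{\sqrt{T_o}}{\sqrt{T_o}+\sqrt{N_m}},\qquad\kappa_2=\lim\frac{\sqrt{N_o}}{\sqrt{N_o}+\sqrt{T_m}}.$$

Tilting does not pay if $\kappa<1$. This is the condition $\rho<1$, because

$$1-\kappa=\lim\frac{\sqrt{N_mT_m}-\sqrt{N_oT_o}}{(\sqrt{T_o}+\sqrt{N_m})(\sqrt{N_o}+\sqrt{T_m})}.\tag{2}$$

### 3.2 A Large Missing Block

**Proposition 1.** *Suppose that Assumption A holds and $\rho<1$. A global minimizer of SSR exists with probability tending to one, and the following hold.*

*a. Uniformly over local minimizers, $\|\hat C-C^0\|_\Omega^2/(NT)=O_p(1/n)$.*

*b. There is a $q\times q$ matrix $G$ of independent $N(0,1)$ variables such that, uniformly over local minimizers,*

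$$\mathrm{MSE}(\hat C)=\sigma_e^2(1-\sqrt\rho)^2\,\|G^{-1}\|^2+o_p(1).$$

*c. For any choice of local minimizer and any cell of MISS,*

$$\hat C_{it}-C^0_{it}\ \xrightarrow{d}\ \sigma_e(1-\sqrt\rho)\,\chi_q\,\zeta,$$

*where $\chi_q^2$ is chi-square with $q$ degrees of freedom and $\zeta$ is an independent standard Cauchy variable.*

The limits do not involve the true factors or their number, and neither has a finite mean. Since (b) is uniform, trying many starting values cannot produce a consistent local minimizer.

The region is not exotic. The four simulation designs of Bai and Ng (2021) have $N_oT_o/(N_mT_m)$ equal to 2.25, 0.64, 0.64 and 0.18. For the last shape and $q=1$, the limit in (b) has median $0.72\sigma_e^2$.

### 3.3 A Small Missing Block

**Proposition 2.** *Suppose that Assumption A holds and $\rho>1$. A global minimizer of SSR exists with probability tending to one. Uniformly over global minimizers,*

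$$\frac{\|\hat C_{22}-C^0_{22}-\mathcal L\|^2}{N_mT_m}=\frac{q\,\sigma_e^2(\sqrt N+\sqrt T)^2}{NT}\cdot\frac{1+o_p(1)}{p_N+p_T-1}.$$

*In particular, $\mathrm{MSE}(\hat C)=O_p(1/n)$.*

The first ratio on the right is the cost per cell of $q$ superfluous principal components in a complete panel. Missing data inflate it by $1/(p_N+p_T-1)$, which diverges at the threshold. With one superfluous factor the boundary can also be settled.

**Corollary 1.** *Under Assumption A with $q=1$, the global least squares estimator satisfies $\mathrm{MSE}(\hat C)\xrightarrow{p}0$ if and only if $\rho\ge1$.*

## 4 Properties of TW and Repeated Re-estimation

Algorithm TW also inverts a matrix, but $\tilde\Lambda_o'\tilde\Lambda_o$ stays well conditioned once the loadings are normalized. Moreover, the superfluous loadings of TALL and WIDE turn out to be asymptotically orthogonal, even though the two blocks share the noise in BAL. The regression in Step 3 therefore discards them.

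**Proposition 3.** *Under Assumption A, for every $\rho$,*

*a. $\|\tilde C_{22}(k)-\tilde C_{22}(r)\|^2/(N_mT_m)=o_p(1/n)$ and $\mathrm{MSE}(\tilde C(k))=O_p(1/n)$;*

*b. for any cell of MISS, both $\tilde C_{it}(k)-\tilde C_{it}(r)$ and its average over $i>N_o$ are $o_p(n^{-1/2})$.*

Thus any limit distribution for $\sqrt n(\tilde C_{it}(r)-C^0_{it})$ holds unchanged with $k$ factors. This is more than principal components deliver in a complete panel, where superfluous factors contribute to the mean squared error at first order.

Propositions 1 and 3 describe the target and the starting point of EM. The next result limits how quickly iteration can do harm.

**Proposition 4.** *Under Assumption A, for every $\rho$, $\ \sup_{j\ge1}j^{-1}\mathrm{MSE}(\check C^{(j)})=O_p(1/n)$.*

The re-estimate of Bai and Ng (2021) is $\check C^{(1)}$, so it keeps the benchmark rate. Any $o(n)$ iterations preserve consistency.

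**Remark 1:** We do not prove that EM converges to a local minimizer. It could also diverge or stop at a saddle point. Proposition 1 applies to the limit of any algorithm that does reach one.

## 5 Estimation of Treatment Effects

Let the last $N_m$ units be treated in the last $T_m$ periods, with untreated outcomes $Y_{it}(0)=C^0_{it}+e_{it}$. The individual effect is $\theta_{it}=Y_{it}(1)-Y_{it}(0)$, and $\theta_t$ is its average over the treated units. An imputation $C$ gives $\hat\theta_{it}=Y_{it}(1)-C_{it}$ and the corresponding average $\hat\theta_t$. Then $\hat\theta_{it}-\theta_{it}=e_{it}-(C_{it}-C^0_{it})$, where $e_{it}$ is independent of the data used for imputation. Propositions 1 and 3 give the following.

**Corollary 2.** *Suppose that Assumption A holds.*

*a. The estimates $\hat\theta_{it}$ and $\hat\theta_t$ from TW($k$) differ from those of TW($r$) by $o_p(n^{-1/2})$.*

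*b. If $\rho<1$ and a local minimizer of SSR is used, then $\hat\theta_{it}-\theta_{it}\xrightarrow{d}\sigma_e\{Z+(1-\sqrt\rho)\chi_q\zeta\}$, with $Z\sim N(0,1)$ independent of $(\chi_q,\zeta)$.*

In case (b), the interval $\hat\theta_{it}\pm1.96\sigma_e$ has limiting coverage below 95%. This case includes every design in which a majority of the units is treated for a majority of the periods.

## 6 Conclusion

Whether an upper bound on the number of factors suffices for imputation depends on the estimator. It suffices for TW. For least squares, it suffices when the balanced block is larger than the missing block and fails when it is smaller. Our results assume independent Gaussian errors with a common variance, and the threshold may move under heteroskedasticity or dependence. The boundary $\rho=1$ with $q\ge2$ remains open.

## Appendix A

We set $\sigma_e=1$ and $\ell=\log n$, and abbreviate "with probability approaching one" to w.p.a.1. A *standard* matrix has independent $N(0,1)$ entries. We write $\Pi_M$ for the projection on the column space $\mathrm{col}(M)$ and $\sigma_j(M)$ for the $j$th singular value. Orders of matrices refer to the Frobenius norm. Bounds involving a local maximizer of $\Phi$ are uniform over all local maximizers. If $r=0$, blocks with $r$ rows or columns are absent.

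**Proof of Lemma 1.** For any $(F,\Lambda)$, choose $U,V$ with $\mathrm{col}(F_o)\subset\mathrm{col}(U)$ and $\mathrm{col}(\Lambda_o)\subset\mathrm{col}(V)$. Projecting block by block gives $\mathrm{SSR}\ge\|X\|_\Omega^2-\Phi(U,V)$. The matrix $C(U,V)$ attains this value when $S$ is invertible.

Let $(F,\Lambda)$ be a local minimizer, with residual blocks $R_{11},R_{12},R_{21}$. Suppose $F_o\alpha=0$ for some $\alpha\ne0$. For small $\beta$, replacing $\Lambda_m$ by $\Lambda_m+\beta\alpha'$ leaves the residuals unchanged and gives another local minimizer. Both points satisfy the first order condition $R_{11}\Lambda_o+R_{12}\Lambda_m=0$, so $R_{12}=0$. This contradicts $\mathrm{rank}(X_{12})>k$. Hence $F_o$, and likewise $\Lambda_o$, has rank $k$.

The first order conditions now give $U'R_{12}=0$, $R_{21}V=0$ and $U'R_{11}V=0$. Thus $S=(U'F_o)(\Lambda_o'V)$ is invertible, and $(F,\Lambda)$ is the factorization (1) up to a fixed invertible matrix. That factorization is continuous in $(U,V)$, so $(U,V)$ is a local maximizer. The claim about global minimizers follows from the first paragraph. ∎

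From here on we drop the superscripts on $F^0$ and $\Lambda^0$.

### Gaussian matrices

We use two standard facts (Vershynin, 2018, Chapters 5 and 7). By the Sudakov–Fernique inequality, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. By Gaussian concentration, a 1-Lipschitz function of a standard matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

For unit vectors,

$$\|xy'-\tilde x\tilde y'\|^2\le\|x-\tilde x\|^2+\|y-\tilde y\|^2.\tag{A.1}$$

This gives the Chevet–Gordon bound $E\sup x'Ay\le w(\mathcal X)+w(\mathcal Y)$ for a standard $A$ and sets $\mathcal X,\mathcal Y$ of unit vectors. Here $w(\mathcal X)=E\sup_{x\in\mathcal X}g'x$, with $g$ standard, is the Gaussian width.

Let $P=BB'$, where $B$ is a standard $p\times m$ matrix and $p/n$, $m/n$ have positive limits. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_p$. Put $\lambda_+=(\sqrt p+\sqrt m)^2$ and $\kappa_P=\lim\sqrt p/(\sqrt p+\sqrt m)$. We use three published results.

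* **(W1)** The spectrum of $P/n$ obeys the Marchenko–Pastur law. In particular, if $\gamma$ has a limit in $(0,\kappa_P)$ and $z=p/\gamma+m/(1-\gamma)$, then $(z-\lambda_+)/n$ has a positive limit and $\mathrm{tr}(zI-P)^{-1}=\gamma+o_p(1)$. The edge $z=\lambda_+$ corresponds to $\gamma=\kappa_P$.
* **(W2)** For fixed $K$, the vector $n^{-1/3}(\lambda_j-\lambda_+)_{j\le K}$ converges in distribution to a vector with almost surely distinct entries (Ramírez, Rider and Virág, 2011, Theorem 1.4).
* **(W3)** Let $\gamma_j$ be the Marchenko–Pastur quantile corresponding to $\lambda_j$. For each $\epsilon>0$, w.p.a.1, $|\lambda_j-\gamma_j|\le n^{1/3+\epsilon}j^{-1/3}$ for all $j\le\min(p,m)/2$ (Bloemendal et al., 2014, Theorem 2.10).

**Lemma A.1.** *Let $d_j=\lambda_q-\lambda_j$ for $j>q$. Then $\lambda_1-\lambda_q=O_p(n^{1/3})$, $d_{q+1}^{-1}=O_p(n^{-1/3})$, and*

$$\sum_{j>q}d_j^{-2}=O_p(n^{-3/5}),\qquad\sum_{j>q}d_j^{-1}\xrightarrow{p}\kappa_P,\qquad\sum_{j>q:\ d_j\le\epsilon_nn}d_j^{-1}\xrightarrow{p}0\quad\text{if }\epsilon_n\to0.$$

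**Proof.** The first two claims follow from (W2). The limiting density has a square root edge, so $\lambda_+-\gamma_j\asymp n^{1/3}j^{2/3}$. By (W3) and monotonicity, w.p.a.1, $d_j$ is at least a constant times $n^{1/3}j^{2/3}$ for all $j\ge n^{1/20}$. Using $d_j\ge d_{q+1}$ for smaller $j$, we get

$$\sum_{j>q} d_j^{-2}=O_p(n^{1/20-2/3}),\qquad\sum_{q<j\le\delta n}d_j^{-1}\le o_p(1)+O(\delta^{1/3}).$$

The sum over $j>\delta n$ converges by (W1). Letting $\delta\to0$ gives the last two claims. ∎

For a positive definite $D$, write $|x|_D=(\mathrm{tr}D^{-1})^{1/2}\|D^{1/2}x\|$.

**Lemma A.2.** *Let $A$ be standard with both dimensions at most $n$, and let $D_1,D_2$ be positive definite and independent of $A$. Then w.p.a.1, for all conformable matrices $x,y$,*

$$\|x'Ay\|\le|x|_{D_1}\|y\|_{op}+\|x\|_{op}|y|_{D_2}+\ell\|x\|\|y\|.$$

**Proof.** By Cauchy–Schwarz, the unit vectors with $|x|_{D_1}\le a$ have width at most $a$. Apply the Chevet–Gordon bound and concentration with $t=\ell-2$ to the sets $\{|x|_{D_1}\le a\}$ and $\{|y|_{D_2}\le b\}$, for all integers $1\le a,b\le n$. Larger values are covered by $\|A\|_{op}\le n$. A union bound and homogeneity prove the claim for vectors.

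For matrices, the singular value decomposition gives $\|x'Ay\|=\sum_lm_l(x\alpha_l)'A(y\beta_l)$, with orthonormal $\alpha_l$, orthonormal $\beta_l$, $m_l\ge0$ and $\sum m_l^2=1$. Apply the vector bound and Cauchy–Schwarz. ∎

Let $\bar U,\bar V$ be orthonormal bases of $\mathrm{col}(F_o)$ and $\mathrm{col}(\Lambda_o)$, with orthogonal complements $\bar U_\perp,\bar V_\perp$. The matrices

$$A=\bar U_\perp'e_{11}\bar V_\perp,\qquad E_1=\bar U_\perp'[e_{11}\bar V,\ e_{12}],\qquad E_2=\bar V_\perp'[e_{11}'\bar U,\ e_{21}']$$

are independent and standard. Let $a_1,a_2$ be the first $r$ columns of $E_1,E_2$. For unit vectors $x,y$ and $J=(J_0,J_1,J_2)\ge0$, define

$$h(x,y)=\big(|x'Ay|,\ \|E_1'x\|,\ \|E_2'y\|\big),$$

$$\Psi(J)=\sqrt{T_o(J_0^2+J_1^2)}+\sqrt{N_o(J_0^2+J_2^2)}+\sqrt{N_m}\,J_1+\sqrt{T_m}\,J_2.$$

Formulas like $\Psi$ are known for free operators (Lehner, 1999) and multi-species spin glasses (Huang and Sellke, 2023), and the construction below imitates the Fock space of free probability. We give a proof because orthogonality constraints are needed.

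**Lemma A.3.** *Let the maxima below run over unit $x\perp\mathcal U$ and $y\perp\mathcal V$. The following hold uniformly over subspaces $\mathcal U,\mathcal V$ of dimension at most $k$.*

*(i) $\max J'h(x,y)=\Psi(J)+o_p(\sqrt n)$, uniformly over $J\ge0$ with $\|J\|=1$.*

*(ii) Let $\rho>1$ and $\tau=\sqrt N+\sqrt T$. Then $\max\|h(x,y)\|=\tau+o_p(\sqrt n)$. Any pair with $\|h(x,y)\|\ge\tau-o_p(\sqrt n)$ satisfies $\|a_1'x\|+\|a_2'y\|=o_p(\sqrt n)$ and*

$$h(x,y)/\tau=\big(\sqrt{p_N+p_T-1},\ \sqrt{1-p_N},\ \sqrt{1-p_T}\big)+o_p(1).$$

**Proof.** (i) We are maximizing $J_0x'Ay+J_1x'E_1\xi_1+J_2y'E_2\xi_2$ over four unit vectors. Write this as $H=\sum_{\{i,j\}}J_{ij}x_j'A_{ji}x_i$, a sum over the edges of a path with four vertices, where $x_i\in\mathbb R^{n_i}$ and $A_{ij}=A_{ji}'$. The maximum is $O_p(\sqrt n)$-Lipschitz in $J$, so it suffices to treat a fixed $J>0$.

Put $\bar J_i^2=\sum_jJ_{ij}^2$. By (A.1), the increments of $H$ are dominated by those of $\sum_i\bar J_ig_i'x_i$, with independent standard $g_i$. Hence

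$$\max H\le\sum_i\bar J_i\sqrt{n_i}+O_p(1)=\Psi(J)+O_p(1).$$

For the lower bound, fix $K$. We attach an orthonormal vector $f_\omega\in\mathbb R^{n_i}$ to each walk $\omega$ with at most $K$ steps that ends at vertex $i$. Walks with no steps get non-random vectors. Proceed in order of length. If $\omega$ ends at $i$ and $j$ is adjacent to $i$, reveal $A_{ji}f_\omega$, and let $f_{\omega j}$ be its normalized component orthogonal to all earlier vectors at $j$. With $\omega^-$ denoting $\omega$ without its last step, we claim that

$$A_{ji}f_\omega=\sqrt{n_j}\,f_{\omega j}+1\{\omega^-\text{ ends at }j\}\sqrt{n_i}\,f_{\omega^-}+O_p(1).\tag{A.2}$$

Consider the vectors $f_{\omega'}$ at $j$ for which $A_{ij}f_{\omega'}$ has already been revealed. By induction, $f_{\omega'}'A_{ji}f_\omega=\sqrt{n_i}\,1\{\omega=\omega'i\}+O_p(1)$. On the orthogonal complement of these vectors, $A_{ji}f_\omega$ is conditionally standard, because $f_\omega$ is orthogonal to every vector to which $A_{ji}$ has been applied. Only finitely many vectors are involved, so (A.2) follows.

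Let $\pi_{ij}=J_{ij}^2/\bar J_i^2$. For $\omega=(i_0,\dots,i_l)$, let $\mu_\omega=\prod_{t=1}^l\pi_{i_ti_{t-1}}$. These weights sum to one over the walks with a given length and endpoint. Hence $x_i=K^{-1/2}\sum\sqrt{\mu_\omega}f_\omega$, summed over walks with fewer than $K$ steps that end at $i$, is a unit vector. By (A.2),

$$x_j'A_{ji}x_i=(1-K^{-1})\big(\sqrt{n_j\pi_{ji}}+\sqrt{n_i\pi_{ij}}\big)+O_p(1),$$

so $H=(1-K^{-1})\sum_i\bar J_i\sqrt{n_i}+O_p(1)$.

Run the construction for $M$ copies of the walks together, keeping all vectors orthogonal. For any $\mathcal U,\mathcal V$, some copy has $\|\Pi_{\mathcal U}x\|^2+\|\Pi_{\mathcal V}y\|^2\le2k/M$. Projecting and renormalizing changes $H$ by at most a constant times $\sqrt{n/M}$, w.p.a.1. Since $K$ and $M$ are arbitrary, (i) follows.

(ii) By Cauchy–Schwarz,

$$\sqrt{T_o(J_0^2+J_1^2)}+\sqrt{T_m}J_2\le\sqrt T\|J\|,\qquad\sqrt{N_o(J_0^2+J_2^2)}+\sqrt{N_m}J_1\le\sqrt N\|J\|.$$

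For unit $J$, both are equalities exactly when $J_1^2=1-p_N$ and $J_2^2=1-p_T$, which is feasible because $\rho>1$. With (i), this gives the maximum. Taking $J=h/\|h\|$ and using compactness gives the direction of $h$.

Finally, restrict $\xi_1$ so that its first $r$ coordinates have norm at least $\epsilon$. This set has width at most $\sqrt r+\sqrt{(1-\epsilon^2)N_m}$. The upper bound in (i) then gives $\|h\|\le\sqrt{N-\epsilon^2N_m}+\sqrt T+o_p(\sqrt n)$ whenever $\|a_1'x\|\ge\epsilon\|E_1'x\|$. So a nearly optimal pair has $a_1'x=o_p(\sqrt n)$, and likewise $a_2'y=o_p(\sqrt n)$. ∎

### Removing the true factors

Let $w_1$ and $w_2$ be orthonormal bases for the column spaces of $\binom{\bar V'\Lambda_o}{\Lambda_m}$ and $\binom{\bar U'F_o}{F_m}$. For $\nu=1,2$, put

$$B_\nu=E_\nu w_{\nu\perp},\qquad P_\nu=B_\nu B_\nu',\qquad Z_\nu=[a_\nu,\ E_\nu w_\nu].$$

The matrices $B_1$ and $B_2$ are standard, of sizes $(T_o-r)\times N_m$ and $(N_o-r)\times T_m$. So Lemma A.1 applies to $P_\nu$ with $\kappa_P=\kappa_\nu$.

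**Lemma A.4.** *At a local maximizer of $\Phi$, the bases can be chosen as $U=[U_1,U_2]$ and $V=[V_1,V_2]$, where*

$$U_1=\bar U+O_p(n^{-1/2}),\quad U_2=\bar U_\perp u,\quad V_1=\bar V+O_p(n^{-1/2}),\quad V_2=\bar V_\perp v,$$

*and $\Sigma=u'Av$ is a non-negative diagonal $q\times q$ matrix. Moreover:*

*(i) The columns of $u$ span a leading $q$-dimensional eigenspace of $P_1+Avv'A'+\Delta_1$, where $\Delta_1=Z_1\Gamma_1'+\Gamma_1Z_1'+O_p(1)$ is symmetric and $\Gamma_1=O_p(1)$. The analogous statement holds for $v$.*

*(ii) For each pair of columns, $h=h(u_j,v_j)=(h_0,h_1,h_2)$ satisfies, up to $o_p(n)$,*

$$h_0^2+h_1^2\ge(\sqrt{T_o}+\sqrt{N_m})^2,\qquad h_0^2+h_2^2\ge(\sqrt{N_o}+\sqrt{T_m})^2,\qquad\Psi(h)\le\|h\|^2.$$

*At a global maximizer with $\rho>1$, also $\|h\|\ge\tau-o_p(\sqrt n)$.*

*(iii) Let $\alpha=1+\|a_1'u\|+\|a_2'v\|$. There is a matrix $S_*=\Sigma+O_p(\alpha^2/n)$ such that, w.p.a.1, $S$ is invertible whenever $S_*$ is. In that case $C=C(U,V)$ satisfies*

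$$C_{22}-C^0_{22}=\mathcal L+cS_*^{-1}b'+O_p(1),\qquad b=e_{12}'U_2+O_p(\alpha),\qquad c=e_{21}V_2+O_p(\alpha).$$

*For a cell, $C_{it}-C^0_{it}=c_t'S_*^{-1}b_i+O_p(n^{-1/2})$, and the remainders in the rows $b_i,c_t$ are $O_p(\alpha n^{-1/2})$.*

**Proof.** Given $V$, the matrix $U$ locally maximizes $\mathrm{tr}(U'WU)$, where $W=YY'$ and $Y=[X_{11}V,X_{12}]$. A local maximum of this trace is global, so $U$ spans a leading eigenspace of $W$. Hence $\|(I-\Pi_U)Y\|_{op}=\sigma_{k+1}(Y)\le\|e\|_{op}$, and $\|(I-\Pi_U)F_o\Lambda_m'\|_{op}\le2\|e\|_{op}=O_p(\sqrt n)$. It follows that $(I-\Pi_U)\bar U=O_p(n^{-1/2})$.

Take $U_1=\Pi_U\bar U(\bar U'\Pi_U\bar U)^{-1/2}$. Its complement $U_2$ in $\mathrm{col}(U)$ is orthogonal to $\bar U$. Treat $V$ in the same way, and rotate $u,v$ to diagonalize $\Sigma$. The matrix $\hat E_1=\bar U_\perp'[e_{11}V_1,e_{12}]$ differs from $E_1$ by $O_p(1)$, in its first $r$ columns only. Define $\hat E_2$ similarly.

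(i) Order the columns as $Y=[X_{11}V_1,X_{12},X_{11}V_2]$, so that $\bar U_\perp'Y=[\hat E_1,Av]$. We have

$$Y'U_1(F_o'U_1)^{-1}=(\Lambda_o'\bar V,\ \Lambda_m',\ 0)'+O_p(1).$$

Thus $\mathrm{col}(Y'U_1)$ has an orthonormal basis $\hat w=\binom{w_1}{0}+O_p(n^{-1/2})$. Consider

$$W^\circ=Y(I-\hat w\hat w')Y'=W-WU_1(U_1'WU_1)^{-1}U_1'W.$$

It annihilates $U_1$ and equals $W$ on $\mathrm{col}(U)^\perp$. On $\mathrm{col}(U_2)$ it acts as a Schur complement of $U'WU$, whose eigenvalues are at least the $k$th eigenvalue of $W$. So $U_2$ spans a leading eigenspace of $W^\circ$, and $u$ spans one of

$$\bar U_\perp'W^\circ\bar U_\perp=\hat E_1\hat E_1'+Avv'A'-(E_1w_1+O_p(1))(E_1w_1+O_p(1))'.$$

Expanding gives (i).

(ii) Hold $U_1,V_1$ fixed. Up to a constant, $\Phi=\|u'Av\|^2+\|\hat E_1'u\|^2+\|\hat E_2'v\|^2$. Let $x$ and $y$ be unit vectors orthogonal to the columns of $\bar U_\perp'U$ and $\bar V_\perp'V$ respectively.

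Since $U$ is optimal given $V$, replacing $u_j$ by $x$ cannot raise $\Phi$. Maximizing over $x$ gives $h_0^2+h_1^2\ge\sigma_{k+1}^2(E_1)-O_p(\sqrt n)$. By (W2) this is the first inequality, and the second is symmetric.

Next, replace $(u_j,v_j)$ by $(u_j\cos t+x\sin t,\ v_j\cos t+y\sin t)$. The coefficient of $t^2$ in $\Phi$ is non-positive. Dropping non-negative squares from it gives

$$\|E_1'x\|^2+\|E_2'y\|^2+2h_0\,x'Ay\le2h_0^2+h_1^2+h_2^2+O_p(\sqrt n).$$

Choose the sign of $x$ so that $x'Ay\ge0$, and use $z^2\ge2h_\nu z-h_\nu^2$. Then $h'h(x,y)\le\|h\|^2+O_p(\sqrt n)$, and Lemma A.3(i) gives the third inequality.

At a global maximizer, replacing $(u_j,v_j)$ by $(x,y)$ gives $\|h(x,y)\|^2\le\|h\|^2+O_p(\sqrt n)$. Now apply Lemma A.3(ii).

(iii) Partition $S$ conformably. Then $S_{22}=\Sigma$, the off-diagonal blocks are $O_p(\alpha)$, and $S_{11}=(U_1'F_o)(\Lambda_o'V_1)+O_p(1)$ has inverse $O_p(1/n)$. Partitioned inversion in (1) gives $C_{22}=X_{21}V_1S_{11}^{-1}U_1'X_{12}+cS_*^{-1}b'$, where

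$$S_*=\Sigma-S_{21}S_{11}^{-1}S_{12},\quad b'=(U_2'-S_{21}S_{11}^{-1}U_1')X_{12},\quad c=X_{21}(V_2-V_1S_{11}^{-1}S_{12}).$$

Substitute $U_1'X_{12}=U_1'F_o\Lambda_m'+\bar U'e_{12}+O_p(1)$ and its analogue for $X_{21}V_1$. The first term becomes $C^0_{22}+\mathcal L+O_p(1)$, and $b,c$ take the stated form. For a cell, use instead that column $i$ of $U_1'X_{12}$ is $U_1'F_o\Lambda_i+O_p(1)$ and row $t$ of $X_{21}V_1$ is $F_t'\Lambda_o'V_1+O_p(1)$. ∎

**Proof of Proposition 2.** Consider a global maximizer. By Lemmas A.4(ii) and A.3(ii), $\alpha=o_p(\sqrt n)$ and

$$S_*=\tau\sqrt{p_N+p_T-1}\,I_q+o_p(\sqrt n).$$

So $S$ is invertible w.p.a.1 and Lemma 1 applies.

For $j\ne l$, the values of $\|h\|^2$ at the two pairs $(u_j\pm u_l,\ v_j\pm v_l)/\sqrt2$ sum to $2\tau^2+o_p(n)$. Each is at most $\tau^2+o_p(n)$, so both pairs are nearly optimal. Lemma A.3(ii) and polarization give

$$b'b=\tau^2(1-p_N)I_q+o_p(n),\qquad c'c=\tau^2(1-p_T)I_q+o_p(n).$$

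Therefore $\|cS_*^{-1}b'\|^2=q\tau^2(1-p_N)(1-p_T)/(p_N+p_T-1)+o_p(n)$. Divide by $N_mT_m$ and use Lemma A.4(iii). ∎

### Analysis of a large missing block

Let $u_0,v_0$ hold the leading $q$ eigenvectors of $P_1,P_2$, with signs fixed by a measurable rule. Then $G=u_0'Av_0$ is standard and independent of $(E_1,E_2)$. Let $\iota_i$ be the coordinate vector of unit $i$ in $\mathbb R^{N_m}$, and put $z=\bar U_\perp'e_{12}\iota_i$.

We need two moment bounds. First, for a non-random unit vector $o$, invariance of $B_1$ under right rotations gives $E[E_1oo'E_1'\mid P_1]\preceq P_1/N_m+I$. Hence

$$\|Y'Z_1\|=O_p(\|Y\|)\quad\text{if }Y\text{ is a function of }P_1.\tag{A.3}$$

Second, let $Q$ be uniform on the orthogonal matrices with $Q\Lambda_m=\Lambda_m$. Since $\|\Pi_{\Lambda_m}\iota_i\|^2=O(1/n)$,

$$E[Q\iota_i\iota_i'Q']\preceq O(1/n)\,I.\tag{A.4}$$

Replacing $e_{12}$ by $e_{12}Q$ preserves its distribution and leaves $(P_1,Z_1)$ unchanged. Hence

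$$\|Y'z\|=O_p(\|Y\|)\quad\text{if }Y\text{ is a function of }(P_1,Z_1).\tag{A.5}$$

**Lemma A.5.** *At a local maximizer of $\Phi$, let $s=\|\Sigma\|$, $O_1=u_0'u$ and $O_2=v_0'v$.*

*(i) $\alpha=O_p(1+s)$.*

*(ii) If $\rho<1$, then w.p.a.1 every local maximizer has $s\le\ell^2$.*

*(iii) For any $\rho$, over the local maximizers with $s\le\ell^2$,*

$$u=u_0O_1+o_p(1),\qquad u'z=O_1'u_0'z+o_p(1),\qquad(1-\kappa)\Sigma=O_1'GO_2+o_p(1+s),$$

*and the first two statements have analogues for $v$.*

**Proof.** Use the eigenbases of $P_1$ and $P_2$ as coordinates. In these coordinates $A$ remains standard and independent of $(E_1,E_2)$. With $d_j$ computed from $P_1$, let

$$D_1=\mathrm{diag}(\ell I_q,d_{q+1},\dots),\qquad R=\mathrm{diag}(0_q,d_{q+1}^{-1},\dots),\qquad\mathcal E(u)=\sum_{j>q}d_j\|u^{(j)}\|^2,$$

where $u^{(j)}$ is row $j$ of $u$. Define $D_2$ similarly, so that $\mathrm{tr}D_\nu^{-1}\xrightarrow{p}\kappa_\nu$. Each statement about $u$ below has a counterpart for $v$.

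(i) By (A.3),

$$\|Z_1'u\|\le\|u_0'Z_1\|+\|R^{1/2}Z_1\|\sqrt{\mathcal E(u)}=O_p\big(1+\sqrt{\mathcal E(u)}\big).$$

Also $\mathrm{tr}(u_0'P_1u_0)-\mathrm{tr}(u'P_1u)\ge\mathcal E(u)$. Comparing $u$ with $u_0$ in Lemma A.4(i) gives $\mathcal E(u)\le s^2+O_p(1+\sqrt{\mathcal E(u)})$. Therefore

$$\sqrt{\mathcal E(u)}+\|Z_1'u\|+\|\Delta_1u\|=O_p(1+s),\tag{A.6}$$

which proves (i).

For later use, the eigenspace equation is

$$u\Theta-P_1u=Av\Sigma+\Delta_1u,\qquad(\lambda_q-O_p(1))I\preceq\Theta\preceq(\lambda_1+O_p(1+s^2))I.\tag{A.7}$$

The lower bound is the Courant–Fischer principle with trial space $\mathrm{col}(u_0)$. The upper bound follows from $\Theta=u'P_1u+\Sigma^2+u'\Delta_1u$.

(ii) We first show that $s=o_p(\sqrt n)$. Otherwise there is a sequence of realizations along which the remainders in Lemmas A.3(i) and A.4(ii) vanish and some $h(u_j,v_j)/\sqrt n\to\bar h$, with $\bar h_0>0$. Let $\bar\Psi=\lim\Psi/\sqrt n$. Then $J'\bar h\le\bar\Psi(J)$ for all $J\ge0$, with equality at $J=\bar h$. Differentiating in $J_0$ at that point, and using the first two inequalities of Lemma A.4(ii), gives

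$$1=\lim\left(\sqrt{\frac{T_o}{h_0^2+h_1^2}}+\sqrt{\frac{N_o}{h_0^2+h_2^2}}\right)\le\kappa_1+\kappa_2.$$

This contradicts (2). So there is a non-random $\epsilon_n\to0$ with $s\le\epsilon_n\sqrt n$ w.p.a.1.

Now consider the maximizers with $s>\ell^2$. Write $u=u_{\rm lo}+u_{\rm hi}$, where $u_{\rm hi}$ keeps the rows $j>q$ with $d_j>\epsilon_nn$. By (A.6), $\|u_{\rm hi}\|^2=O_p(\epsilon_n)$ and $|u|_{D_1}=O_p(s)$. Lemma A.2 gives

$$\|u_{\rm hi}'Av\|\le\sqrt{\kappa_1\mathcal E(u_{\rm hi})}+o_p(s),\qquad u_{\rm hi}'Av_{\rm hi}=o_p(s).$$

Apply Lemma A.2 again to the submatrix of $A$ on the low coordinates. There the traces of $D_\nu^{-1}$ are $o_p(1)$ by Lemma A.1, so $u_{\rm lo}'Av_{\rm lo}=o_p(s)$.

Taking the inner product of (A.7) with $u_{\rm hi}$ gives

$$\mathcal E(u_{\rm hi})\le s\|u_{\rm hi}'Av\|+O_p(s)\le s\sqrt{\kappa_1\mathcal E(u_{\rm hi})}+o_p(s^2).$$

Hence $\mathcal E(u_{\rm hi})\le\kappa_1s^2+o_p(s^2)$ and $\|u_{\rm hi}'Av\|\le\kappa_1s+o_p(s)$. Likewise $\|u'Av_{\rm hi}\|\le\kappa_2s+o_p(s)$. Since

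$$\Sigma=u_{\rm hi}'Av+u'Av_{\rm hi}-u_{\rm hi}'Av_{\rm hi}+u_{\rm lo}'Av_{\rm lo},$$

we obtain $s\le(\kappa+o_p(1))s$. As $\kappa<1$, w.p.a.1 there is no such maximizer.

(iii) Let $u_\perp=u-u_0O_1$ and $v_\perp=v-v_0O_2$. By Lemma A.1, (A.6) and (A.7),

$$\|u_\perp\|=O_p(n^{-1/6}\ell^2),\qquad|u_\perp|_{D_1}=O_p(\ell^2),\qquad\Theta-\lambda_qI=O_p(n^{1/3}).$$

In particular $O_1'O_1=I+o_p(1)$. Let $g$ be either $Av_0$ or $z$, and put $x=Rg$. In both cases

$$\|x\|+\|x'Z_1\|=O_p(n^{-3/10}),\qquad|x|_{D_1}=O_p(1).$$

For $g=Av_0$, this follows from (A.3) and the fact that $g$ is standard given $(E_1,E_2)$. For $g=z$, use (A.5) with $Y=R$, $RZ_1$ and $R^{1/2}$.

Multiplying (A.7) by $x'$ gives

$$g'u_\perp=x'Av_0O_2\Sigma+x'Av_\perp\Sigma+x'\Delta_1u-x'u_\perp(\Theta-\lambda_qI).$$

The second term on the right is $o_p(1)$ by Lemma A.2. The third is $O_p(n^{-3/10}\ell^2)$ by (A.6), and the fourth is $O_p(n^{-2/15}\ell^2)$.

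For $g=z$, the vector $x$ is independent of $A$. So $x'Av_0=O_p(n^{-3/10})$ and $z'u_\perp=o_p(1)$.

For $g=Av_0$, Lemma A.1 gives $x'Av_0=g'Rg=\kappa_1I+o_p(1)$. Hence $u_\perp'Av_0O_2=\kappa_1\Sigma+o_p(1+s)$, and symmetrically $O_1'u_0'Av_\perp=\kappa_2\Sigma+o_p(1+s)$. Lemma A.2 gives $u_\perp'Av_\perp=o_p(1)$. Expanding $\Sigma=(u_0O_1+u_\perp)'A(v_0O_2+v_\perp)$ completes the proof. ∎

**Proof of Proposition 1.** By Lemma A.5, $s$ and $\alpha$ are $O_p(1)$, and

$$S_*=(1-\kappa)^{-1}O_1'GO_2+o_p(1).$$

Since $G^{-1}=O_p(1)$, w.p.a.1 every local maximizer has invertible $S$. Lemma 1 gives existence and shows that it suffices to study $C(U,V)$.

Part (a) follows from (1) and $(I-\Pi_U)\bar U,\ (I-\Pi_V)\bar V=O_p(n^{-1/2})$. For example, $\hat C_{12}-C^0_{12}=\Pi_Ue_{12}-(I-\Pi_U)C^0_{12}=O_p(\sqrt n)$.

For (b), let $b_0=e_{12}'\bar U_\perp u_0$ and $c_0=e_{21}\bar V_\perp v_0$. Lemmas A.4(iii) and A.5(iii) give

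$$\hat C_{22}-C^0_{22}=(1-\kappa)\,c_0G^{-1}b_0'+o_p(n).$$

By (A.3) and (W2), $b_0'b_0=u_0'P_1u_0+O_p(1)=(\sqrt{T_o}+\sqrt{N_m})^2I+o_p(n)$. Likewise $c_0'c_0=(\sqrt{N_o}+\sqrt{T_m})^2I+o_p(n)$. Now use (2).

For (c), the same lemmas give $\hat C_{it}-C^0_{it}=(1-\kappa)c_{0t}'G^{-1}b_{0i}+o_p(1)$. The three factors $c_{0t}$, $G$ and $b_{0i}=u_0'z$ are independent. We can write $z=B_1o+E_1w_1\tilde o$ for non-random $o,\tilde o$ with

$$1-\|o\|^2=\|\tilde o\|^2=\Lambda_i'(\Lambda'\Lambda)^{-1}\Lambda_i\to0.$$

Given $P_1$, the right singular vectors of $B_1$ are uniformly distributed. Hence $b_{0i}\sqrt{N_m}/(\sqrt{T_o}+\sqrt{N_m})$ is asymptotically $N(0,I_q)$, and similarly for $c_{0t}$. By (2), the limit is $(1-\sqrt\rho)g_1'G^{-1}g_2$ with independent standard $g_1,g_2,G$.

By rotation invariance, $g_1'G^{-1}g_2$ has the distribution of $\|g_1\|$ times the first entry of $G^{-1}g_2$. That entry is $\eta'g_2/\eta'G_1$, where $G_1$ is the first column of $G$ and $\eta$ is a unit vector orthogonal to the other columns. This is a ratio of independent standard normals. ∎

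**Proof of Corollary 1.** Only $\rho=1$, that is $\kappa=1$, remains. Over the maximizers with $s\le\ell^2$, Lemma A.5(iii) gives $|G|=o_p(1+s)$. So $s\to\infty$ in probability, uniformly over all local maximizers. By Lemma A.5(i) and $s=O_p(\sqrt n)$, the scalar $S_*$ equals $s(1+o_p(1))$. A minimizer therefore exists w.p.a.1, and Lemma A.4(iii) gives $\|\hat C_{22}-C^0_{22}\|=O_p(\sqrt n+n/s)=o_p(n)$. ∎

### Analysis of TW and its iterates

**Proof of Proposition 3.** Let $V_1,V_2$ now denote the first $r$ and the next $q$ right singular vectors of TALL. Let $\binom{K_1}{M_1},\binom{K_2}{M_2}$ be those of WIDE, split after row $N_o$. Put

$$K_*=(I-\Pi_{K_1})K_2,\qquad M_*=M_2-M_1(K_1'K_1)^{-1}K_1'K_2.$$

The imputation does not depend on the basis used for the WIDE loadings, so

$$\tilde C_{22}(k)=X_{21}(V_1V_1'+V_2V_2')\big[K_1(K_1'K_1)^{-1}M_1'+K_*(K_*'K_*)^{-1}M_*'\big].$$

The product of the first terms is $\tilde C_{22}(r)$.

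In each block, the signal singular values are of order $n$ and the noise has operator norm $O_p(\sqrt n)$. By Wedin's $\sin\Theta$ theorem, the leading $r$ singular spaces are within $O_p(n^{-1/2})$ of the true ones. Hence $(K_1'K_1)^{-1}$ and $M_*$ are $O_p(1)$, $V_2'K_1=O_p(n^{-1/2})$, and $\tilde C_{22}(r)-C^0_{22}=O_p(\sqrt n)$. Also $X_{21}V_1=O_p(n)$ and $X_{21}V_2=O_p(\sqrt n)$. Part (a) therefore follows from

$$K_*'K_*=p_NI+o_p(1),\qquad V_1'K_*=o_p(n^{-1/2}),\qquad V_2'K_*=o_p(1).\tag{A.8}$$

Let $(x,y)$ be one of the $q$ superfluous singular pairs of either block, and let $e_b$ be the noise in that block. The signal contributes $O_p(1)$ to the singular value. By Weyl's inequality, that value is at least $\sigma_{k+r}(e_b)$. So (W2) gives

$$x'e_by\ge\|e_b\|_{op}-o_p(\sqrt n).\tag{A.9}$$

*First claim of (A.8).* Let $E_w=\bar U_\perp'e_{\rm wide}$. For WIDE, $\bar U'x=O_p(n^{-1/2})$, so (A.9) gives $\|E_wy\|\ge\|E_w\|_{op}-o_p(\sqrt n)$. By (W1), there is a non-random $m_n=o(n)$ such that $y$ is within $o_p(1)$ of the span $\mathcal S$ of the leading $m_n$ right singular vectors of $E_w$.

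The subspace $\mathcal S$ is uniformly distributed and independent of $(\bar U'e_{11},e_{21})$. It has the law of the column space of a standard $N\times m_n$ matrix. Such a matrix, and its first $N_o$ rows, have all singular values equal to $\sqrt N(1+o_p(1))$ and $\sqrt{N_o}(1+o_p(1))$ respectively. Also $\|\Pi_{\mathcal S}f\|=o_p(\|f\|)$ for any $f$ independent of $\mathcal S$. Hence

$$K_2'K_2=p_NI+o_p(1),\quad\bar V'K_2=o_p(1),\quad\bar U'e_{11}K_2=o_p(\sqrt n),\quad\Pi_Fe_{\rm tall}K_2=o_p(\sqrt n).$$

The second relation gives $K_*=K_2+o_p(1)$, so all four hold with $K_*$ in place of $K_2$.

*Second claim.* Let $U_w,U_t$ be the leading $r$ left singular vectors of WIDE and TALL. Since $K_1'K_*=0$, we have $U_w'X_{11}K_*=0$. Thus $U_w'F_o\Lambda_o'K_*=-U_w'e_{11}K_*=o_p(\sqrt n)$, which gives $\Lambda_o'K_*=o_p(1)$. Then

$$U_t'X_{\rm tall}K_*=U_t'F\Lambda_o'K_*+U_t'e_{\rm tall}K_*=o_p(\sqrt n).$$

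The left side is $V_1'K_*$ multiplied by a diagonal matrix with entries of order $n$, and the claim follows.

*Third claim.* Condition on WIDE, and let $y$ be a normalized column of $K_*$. Put

$$\gamma=\frac{\sqrt{N_o}}{\sqrt{N_o}+\sqrt T},\qquad z_0=\frac{N_o}{\gamma}+\frac{T_o}{1-\gamma},\qquad D=z_0I-e_{11}'e_{11}-\delta n\,yy'.$$

As $T_m/n$ has a positive limit, (W1) applies to $e_{11}'e_{11}$ with this $\gamma$. For a small fixed $\delta>0$, it gives $D\succeq\delta nI$ w.p.a.1 and $\mathrm{tr}D^{-1}=\gamma+o_p(1)$. Apply Lemma A.2 to $e_{21}$ with weights $I$ and $D$, and then Cauchy–Schwarz. Uniformly over unit $v$,

$$\|e_{21}v\|^2\le\big(\sqrt{T_m}+\sqrt{\gamma\,v'Dv}\big)^2+o_p(n)\le\frac{T_m}{1-\gamma}+v'Dv+o_p(n).$$

Adding $\|e_{11}v\|^2$ gives

$$\|e_{\rm tall}v\|^2\le(\sqrt{N_o}+\sqrt T)^2-\delta n(y'v)^2+o_p(n).$$

For a column $v$ of $V_2$, (A.9) now forces $y'v=o_p(1)$. This proves (A.8) and part (a).

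For (b), let $\mathcal D=\tilde C_{22}(k)-\tilde C_{22}(r)$. Let $Q$ be as in (A.4), and let $\tilde Q$ be an independent analogue that fixes $F_m$. Replacing $(X_{12},X_{21})$ by $(X_{12}Q,\tilde Q'X_{21})$ preserves the distribution of the observed data and changes $\mathcal D$ to $\tilde Q'\mathcal DQ$. By (A.4) and $\|\mathcal D\|=o_p(\sqrt n)$, the entry for cell $(i,t)$ is $o_p(n^{-1/2})$ and row $t$ has norm $o_p(1)$. The average of that row is then $o_p(n^{-1/2})$. ∎

**Proof of Proposition 4.** Let $X^{(j)}$ be the data completed by $\check C^{(j)}_{22}$. Then

$$\mathrm{SSR}(\check C^{(j+1)})+\|\check C^{(j+1)}_{22}-\check C^{(j)}_{22}\|^2=\min_{\mathrm{rank}\,C\le k}\|X^{(j)}-C\|^2.$$

For $j\ge1$, the right side is at most $\mathrm{SSR}(\check C^{(j)})$. For $j=0$, taking $C=C^0$ and using Proposition 3 bounds it by $\|e\|_\Omega^2+O_p(n)$.

On each of the three observed blocks, $C-C^0$ has rank at most $2k$. The Eckart–Young theorem therefore gives $\mathrm{SSR}\ge\|e\|_\Omega^2-6k\|e\|_{op}^2$. Summing over $j$,

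$$\sum_{j\ge0}\|\check C^{(j+1)}_{22}-\check C^{(j)}_{22}\|^2=O_p(n).$$

By Cauchy–Schwarz, $\|\check C^{(j)}_{22}-\tilde C_{22}(k)\|^2\le j\,O_p(n)$ uniformly in $j$. Proposition 3 completes the proof. ∎
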